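\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\mathsf{Adv}_{\leq D}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Low-Degree Transition for Detecting Multivariate Shuffled Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider testing the shuffled regression model $Y=\tfrac{1}{\sqrt{1+\sigma^2}}(\Pi_*XQ_*+\sigma Z)$ against a pair of independent Gaussian matrices, where $\Pi_*$ is a random permutation and $Q_*$ is a random $d\times m$ matrix with orthonormal columns. Zhangsong Li showed that degree-$D$ polynomials fail at this task (1) when $D^4=o(d/m)$, and (2) when $m=d$ and $D=o(\sigma)$. We derive both statements from one elementary inequality, which bounds the low-degree advantage by moments of the overlap of two independent copies of $Q_*$. No likelihood ratio, random matrix density or concentration theorem is used. The proof covers the larger range $D^2=o(d(1+\sigma^2)^2/m)$, and a short appendix replaces $D^2$ by $D$.

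Part (3) of Li's theorem concerns $m=d$ and $\sigma=o(1)$. Here we prove that thresholding a quartic polynomial gives vanishing errors. The formal version of (3), which asserts strong separation at constant degree, is false: we show that strong separation is possible exactly when $D\to\infty$.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Li \cite{Li25}, which concerns the following model.

\begin{defn}\label{def-model}
Let $1\leq m\leq d$ and $\sigma\geq0$, and let $\nu$ be the uniform distribution on $\{Q\in\R^{d\times m}:Q^\top Q=\mathbb I_m\}$. In multivariate shuffled linear regression one observes $X$ and
\begin{equation}\label{eq-model}
    Y=\tfrac{1}{\sqrt{1+\sigma^2}}\big(\Pi_*XQ_*+\sigma Z\big)\,.
\end{equation}
The four matrices on the right are independent: $\Pi_*$ is a uniform $n\times n$ permutation matrix, $Q_*\sim\nu$, and the entries of $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ are i.i.d.\ $\mathcal N(0,1)$.
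\end{defn}

Taken alone, each of $X$ and $Y$ is a standard Gaussian matrix. The \emph{detection} problem is to decide whether the two are related by \eqref{eq-model} or are independent. We prove the following; the formal statement is Theorem~\ref{thm-main}.

\begin{thm}[Informal]\label{thm-informal}
For the detection problem:
\begin{itemize}
    \item[(1)] if $D^2=o(d/m)$, then degree-$D$ polynomials fail at every noise level;
    \item[(2)] if $m=d$ and $D=o(\sigma^2)$, then degree-$D$ polynomials fail;
    \item[(3)] if $m=d$ and $\sigma=o(1)$, then thresholding a polynomial of degree $4$ succeeds with probability tending to one.
\end{itemize}
\end{thm}

\begin{remark}
This contains all three items of \cite[Theorem~1.2]{Li25}, where the degree conditions are $D^4=o(d/m)$ and $D=o(\sigma)$. Appendix~\ref{sec-appendix}, which the main proof does not use, relaxes them further to $D=o(d/m)$ and $D=o(\sigma^4)$. It also proves the ``only if'' half of the conjecture in \cite[Remark~1.6]{Li25}, in the sense that strong separation requires $D=\Omega(d/m)$.
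\end{remark}

\begin{remark}\label{rem-correction}
One assertion of \cite{Li25} cannot be proved as written. The formal version of Item~(3), namely \cite[Theorem~2.2(3)]{Li25}, says that a polynomial of degree $O(1)$ achieves strong \emph{separation} (Definition~\ref{def-separation}), which is more than giving a test with vanishing errors. Its proof takes $f=(\|Y\|_{\Fop}^2-\|X\|_{\Fop}^2)^2$, whose null mean is $4nd$, and evaluates the null second moment as $16n^2d^2+O(nd)$. By \eqref{eq-T-moments} below, the value is $48n^2d^2+96nd$, so $f$ does not concentrate. We show that no other polynomial of bounded degree works either, and that the assertion becomes true when ``degree $O(1)$'' is replaced by any degree tending to infinity.
\end{remark}

\subsection{Discussions}

\noindent{\bf The original proof.} The only earlier proof of the lower bounds that we know is that of \cite{Li25}. It expands the low-degree advantage in Hermite polynomials, removes the permutation by convexity, and bounds the result by the chi-square divergences of unshuffled models with at most $D$ rows. Most of the work goes into those divergences. Item~(1) uses the Wishart density, the density of a corner of a Haar orthogonal matrix, and Gamma function estimates in two cases. Item~(2) uses a separate Gaussian integration and concentration of the spectral measure of a Haar matrix.

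We keep the Hermite expansion and the use of convexity, but we record the degree in each row instead of only which rows occur. After this, the only information needed about $\nu$ is a moment bound for one real random variable, and it follows from Khintchine's inequality. The statistic used for Item~(3) is Li's. The chi-square route also controls the low-coordinate advantage, which is discussed in remarks of \cite{Li25}; that is not part of the main theorem, and we do not treat it.

\medskip
\noindent{\bf Related work and sources of the ideas.} The low-degree method comes from \cite{HS17,Hop18}. Writing the advantage through moments of a two-replica overlap is standard for additive Gaussian models \cite{KWB22}. When the regression matrix is known, Elimelech and Huleihel \cite{EH24} combined Hermite expansions with integer partitions to handle the hidden permutation; see also \cite{JWX25}. Our orbit count is of the same kind. For $m=1$, Gong, Wu and Xu \cite{GWX26} study the information-theoretic threshold, and the overlap moments of Lemma~\ref{lem-overlap} appear in their analysis. For $m=d$, Niu, Schramm and Xu \cite{NSX26} recover $\Pi_*$ efficiently at sufficiently large constant correlation, and give a low-degree calculation aimed at tree-counting algorithms. They also use the matching of row degrees, and they evaluate moments of $Q_*$ by Weingarten calculus, which we avoid.

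\medskip
\noindent{\bf Open problems.} We do not address the ``if'' half of the conjecture in \cite[Remark~1.6]{Li25}, that degree of order $d/m$ suffices when $\sigma=0$ and $d/m$ is large. Also, like those of \cite{Li25}, our lower bounds concern polynomials only and do not establish hardness for all efficient algorithms.

\subsection{Notations}

We write $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and $\mathfrak S_n$ is the symmetric group. For a multi-index $\alpha$, let $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $s^\alpha=\prod_is_i^{\alpha_i}$. The rows $X_i,Y_i,Z_i$ are treated as column vectors. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|_{\Fop}^2=\langle A,A\rangle$, and $\otimes$ is the Kronecker product. The letters $Q,Q'$ denote independent samples from $\nu$. This law is invariant under left and right multiplication by orthogonal matrices. The parameters $d,m,\sigma$ and $D\geq1$ may depend on $n$, and limits are taken as $n\to\infty$. Finally, set
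\[
    \rho=\frac1{\sqrt{1+\sigma^2}}\,,\qquad \kappa=\frac{\rho^4m}{d}=\frac{m}{d(1+\sigma^2)^2}\,.
\]

\section{The low-degree polynomial framework}

Let $\Pb$ be the law of $(X,Y)$ in Definition~\ref{def-model}, and let $\Qb$ be the law under which all entries of $X$ and $Y$ are i.i.d.\ $\mathcal N(0,1)$. A \emph{degree-$D$ polynomial} is a sequence $f=f_n$ of real polynomials of degree at most $D$ in these entries. As in \cite{Li25}, success is measured by the criteria of \cite{BAH+22}.

\begin{defn}\label{def-separation}
Suppose $\E_\Pb[f]\neq\E_\Qb[f]$ for large $n$, and consider the ratio
\[
    \frac{\max\{\Var_\Pb(f),\Var_\Qb(f)\}}{(\E_\Pb[f]-\E_\Qb[f])^2}\,.
\]
Then $f$ \emph{weakly separates} $\Pb$ and $\Qb$ if the ratio is $O(1)$, and \emph{strongly separates} them if it is $o(1)$.
\end{defn}

\begin{thm}\label{thm-main}
If $D^2\kappa=o(1)$, then weak separation of $\Pb$ and $\Qb$ by a degree-$D$ polynomial is impossible. In particular:
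\begin{enumerate}
    \item[(1)] it is impossible for every $\sigma\geq0$ if $D^2=o(d/m)$;
    \item[(2)] it is impossible if $m=d$ and $D=o(\sigma^2)$.
\end{enumerate}
In the other direction:
\begin{enumerate}
    \item[(3)] Let $m=d$ and $\sigma=o(1)$.
    \begin{enumerate}
        \item[(a)] The test that outputs $\Pb$ when $(\|Y\|_{\Fop}^2-\|X\|_{\Fop}^2)^2\leq4nd\sigma$, and $\Qb$ otherwise, has vanishing type-I and type-II errors.
        \item[(b)] Some degree-$D$ polynomial strongly separates $\Pb$ and $\Qb$ if and only if $D\to\infty$.
    \end{enumerate}
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm-main}}

The lower bounds take three steps.
\begin{itemize}
    \item Section~\ref{subsec-blocks} groups the Hermite coefficients of $\Pb$ into blocks according to the degree in each row.
    \item Section~\ref{subsec-overlap} bounds each block using the matrix $\E[Q^{\otimes k}]$, whose squared norm is $\E\langle Q,Q'\rangle^k$.
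    \item Section~\ref{subsec-lower} bounds these moments and sums a geometric series.
\end{itemize}
Item~(3) is proved in Section~\ref{subsec-upper}.

\subsection{Explicit formula for the low-degree advantage}\label{subsec-blocks}

Define the Hermite polynomials $\mathcal H_\alpha$, in any dimension, by
\[
    e^{\langle s,x\rangle-\|s\|^2/2}=\sum_\alpha\frac{s^\alpha}{\sqrt{\alpha!}}\,\mathcal H_\alpha(x)\,.
\]
They are orthonormal under the standard Gaussian measure \cite{Sze39}. Thus the products $\phi=\prod_{i\in[n]}\mathcal H_{\alpha_i}(X_i)\mathcal H_{\beta_i}(Y_i)$ of degree at most $D$ form a $\Qb$-orthonormal basis of the polynomials of degree at most $D$, and one of them is the constant $1$. The \emph{low-degree advantage} is given by $\Adv^2=\sum_\phi\E_\Pb[\phi]^2$. Expanding a degree-$D$ polynomial $f$ in this basis and applying Cauchy--Schwarz to the nonconstant terms gives
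\begin{equation}\label{eq-CS}
    \big(\E_\Pb[f]-\E_\Qb[f]\big)^2\leq\big(\Adv^2-1\big)\Var_\Qb(f)\,.
\end{equation}
It is convenient to arrange the basis into the usual Hermite tensors.

\begin{defn}\label{def-tensor}
For $a\in\N$ and $x\in\R^d$, let $h_a(x)\in(\R^d)^{\otimes a}$ be the column vector with entries
\[
    h_a(x)_u=\frac1{\sqrt{a!}}\,\partial_{s_{u_1}}\cdots\partial_{s_{u_a}}e^{\langle s,x\rangle-\|s\|^2/2}\Big|_{s=0}\,,\qquad u\in[d]^a\,.
\]
For $\ba\in\N^n$, let $h_\ba(X)=h_{a_1}(X_1)\otimes\cdots\otimes h_{a_n}(X_n)$. Define $h_b(y)$ and $h_\bb(Y)$ likewise, with $m$ in place of $d$, and put $M_{\ba,\bb}=\E_\Pb[h_\ba(X)h_\bb(Y)^\top]$.
\end{defn}

If each $j\in[d]$ occurs $\alpha_j$ times in $u$, then $h_a(x)_u=\sqrt{\alpha!/a!}\,\mathcal H_\alpha(x)$, and there are exactly $a!/\alpha!$ such $u$. These weights and multiplicities cancel in a sum of squares, so
\begin{equation}\label{eq-blocks}
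    \Adv^2=\sum_{\ba,\bb\in\N^n:\ |\ba|+|\bb|\leq D}\|M_{\ba,\bb}\|_{\Fop}^2\,.
\end{equation}

\subsection{Relating to the overlap}\label{subsec-overlap}

\begin{lemma}\label{lem-overlap}
For all values of the parameters,
\[
    \Adv^2\leq\sum_{0\leq k\leq D/2}(2\rho^2)^k\,\E\langle Q,Q'\rangle^k\,.
\]
\end{lemma}

\begin{proof}
We start with a single row. Fix $Q$, and let $y=\rho(Q^\top x+\sigma z)$ with $x,z$ independent standard Gaussian vectors. Then $y$ is standard Gaussian and $\E[xy^\top]=\rho Q$, so
\[
    \E\Big[e^{\langle s,x\rangle-\|s\|^2/2}\,e^{\langle t,y\rangle-\|t\|^2/2}\Big]=e^{\rho\,s^\top Qt}\,.
\]
Differentiate at $s=t=0$. We find that $\E[h_a(x)_u\,h_b(y)_v]$ vanishes for $a\neq b$, and equals $\frac{\rho^a}{a!}\sum_{\tau\in\mathfrak S_a}\prod_{r=1}^aQ_{u_r,v_{\tau(r)}}$ for $a=b$. In matrix form,
\begin{equation}\label{eq-one-row}
    \E\big[h_a(x)h_a(y)^\top\big]=\rho^a\,Q^{\otimes a}S_a\,,
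\end{equation}
where $S_a$ is the average of the $a!$ matrices that permute the factors of $(\R^m)^{\otimes a}$.

Now let $\pi\in\mathfrak S_n$ be the uniform permutation for which $\Pi_*$ sends row $i$ to row $\pi(i)$. Given $\pi$ and $Q_*=Q$, the pairs $(X_i,Y_{\pi(i)})$ are independent copies of $(x,y)$. Hence the conditional mean of $h_\ba(X)h_\bb(Y)^\top$ vanishes unless $b_{\pi(i)}=a_i$ for all $i$. On that event, taking the tensor product of \eqref{eq-one-row} over the rows gives, with $k=|\ba|=|\bb|$,
\[
    \E_\Pb\big[h_\ba(X)h_\bb(Y)^\top\,\big|\,\pi,\ Q_*=Q\big]=\rho^k\,Q^{\otimes k}C\,.
\]
Here $C$ is $S_{a_1}\otimes\cdots\otimes S_{a_n}$ with its columns reordered according to $\pi$. It does not depend on $Q$, and its operator norm is at most $1$ because it is an average of permutation matrices. Average over $Q$ first, and then apply the triangle inequality to the average over $\pi$:
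\begin{equation}\label{eq-block-bound}
    \|M_{\ba,\bb}\|_{\Fop}\leq q_{\ba,\bb}\,\rho^k\,\big\|\E[Q^{\otimes k}]\big\|_{\Fop}\,,\qquad q_{\ba,\bb}=\Pr\big(b_{\pi(i)}=a_i\text{ for all }i\big)\,.
\end{equation}

Let $\mathfrak S_n$ act on $\N^n$ by permuting coordinates. Then $q_{\ba,\bb}=1/|\mathcal O|$ if $\ba$ and $\bb$ lie in the same orbit $\mathcal O$, and $q_{\ba,\bb}=0$ otherwise. So each orbit contributes exactly $1$ to $\sum q_{\ba,\bb}^2$. The orbits with coordinate sum $k$ correspond to the partitions of $k$ into at most $n$ parts, and there are at most $2^k$ of these. Finally,
\[
    \big\|\E[Q^{\otimes k}]\big\|_{\Fop}^2=\E\big\langle Q^{\otimes k},(Q')^{\otimes k}\big\rangle=\E\langle Q,Q'\rangle^k\,.
\]
Squaring \eqref{eq-block-bound} and inserting it in \eqref{eq-blocks} proves the lemma.
\end{proof}

\subsection{Proof of Items (1) and (2)}\label{subsec-lower}

\begin{lemma}\label{lem-moments}
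The odd moments of $\langle Q,Q'\rangle$ vanish, and $\E\langle Q,Q'\rangle^{2j}\leq(j^2m/d)^j$ for all $j\geq1$.
\end{lemma}

\begin{proof}
By left invariance, $\langle Q,Q'\rangle$ has the law of $\sum_{i\leq m}Q_{ii}$. By right invariance, this is also the law of $\sum_{i\leq m}\varepsilon_iQ_{ii}$, where the $\varepsilon_i$ are independent uniform signs. So the odd moments vanish, and
\[
    \E\langle Q,Q'\rangle^{2j}\leq(2j-1)!!\;\E\Big(\sum_{i\leq m}Q_{ii}^2\Big)^j\leq(2j-1)!!\;m^j\,\E Q_{11}^{2j}\leq\big((2j-1)!!\big)^2\Big(\frac md\Big)^j\,.
\]
The first step is Khintchine's inequality: after expanding the power, replacing the signs by standard Gaussians can only increase each term. The second step is convexity. For the third, note that the first column of $Q$ has the law of $g/\|g\|$ with $g\sim\mathcal N(0,\mathbb I_d)$, and $g/\|g\|$ is independent of $\|g\|$. Hence $(2j-1)!!=\E g_1^{2j}=\E\|g\|^{2j}\,\E Q_{11}^{2j}\geq d^j\,\E Q_{11}^{2j}$. To finish, $(2j-1)!!\leq j^j$ by the AM--GM inequality.
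\end{proof}

Lemmas~\ref{lem-overlap} and \ref{lem-moments} give, for all values of the parameters,
\begin{equation}\label{eq-final}
    \Adv^2-1\leq\sum_{1\leq j\leq D/4}(4j^2\kappa)^j\leq\sum_{1\leq j\leq D/4}(D^2\kappa)^j\,.
\end{equation}
If $D^2\kappa=o(1)$, the right side is $o(1)$, and \eqref{eq-CS} rules out weak separation. Items~(1) and (2) follow from $\kappa\leq m/d$ and $\kappa\leq\sigma^{-4}$, respectively. \qed

\subsection{Proof of Item (3)}\label{subsec-upper}

Let $m=d$ and $\sigma=o(1)$. Put $N=nd$, let $\xi\sim\mathcal N(0,1)$, and define
\[
    T=\frac{\|Y\|_{\Fop}^2-\|X\|_{\Fop}^2}{2\sqrt N}\,.
\]

\begin{lemma}\label{lem-T}
In distribution and in all moments, $T\to\xi$ under $\Qb$ and $T\to0$ under $\Pb$.
\end{lemma}

\begin{proof}
Set $(X',c)=(\Pi_*XQ_*,\rho)$ under $\Pb$, and $(X',c)=(X,0)$ under $\Qb$. In both cases $\|X'\|_{\Fop}=\|X\|_{\Fop}$, and the pairs $(X'_{ij},Y_{ij})$ are independent standard Gaussian pairs with correlation $c$. Thus $Y+X'$ and $Y-X'$ are independent, with i.i.d.\ centered Gaussian entries of variances $2(1+c)$ and $2(1-c)$. Conditioning on $Y+X'$ shows that
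\[
    T=\frac{\langle Y+X',Y-X'\rangle}{2\sqrt N}\ \overset{\mathrm{law}}{=}\ \sqrt{1-c^2}\cdot\xi\cdot\sqrt{\chi^2_N/N}\,,
\]
where $\chi_N^2$ is a chi-square variable with $N$ degrees of freedom, independent of $\xi$. The odd moments vanish, and
\begin{equation}\label{eq-T-moments}
    \E T^{2j}=(1-c^2)^j\,(2j-1)!!\prod_{i=0}^{j-1}\Big(1+\frac{2i}N\Big)\,.
\end{equation}
The lemma follows because $N\to\infty$ and $1-\rho^2\leq\sigma^2\to0$.
\end{proof}

\begin{proof}[Proof of Item (3a)]
The test outputs $\Pb$ when $T^2\leq\sigma$. Lemma~\ref{lem-T} gives $\Qb(T^2\leq\sigma)\to0$. Since $\E_\Pb T^2\leq\sigma^2$, Markov's inequality gives $\Pb(T^2>\sigma)\leq\sigma\to0$. (If $\sigma=0$, then $T=0$ almost surely under $\Pb$.)
\end{proof}

\begin{proof}[Proof of Item (3b)]
Suppose $D$ is bounded along a subsequence. Since $\kappa\leq1$, \eqref{eq-final} shows that $\Adv$ is bounded along it, and \eqref{eq-CS} rules out strong separation.

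Now suppose $D\to\infty$. We apply to $T$ a univariate polynomial that equals $1$ at the origin and has small Gaussian norm. The classical choice is the normalized Christoffel--Darboux kernel \cite{Sze39},
\[
    p_r(t)=\frac1{K_r}\sum_{\ell=0}^r\mathcal H_\ell(0)\mathcal H_\ell(t)\,,\qquad K_r=\sum_{\ell=0}^r\mathcal H_\ell(0)^2\,.
\]
We have $p_r(0)=1$ and, by orthonormality, $\E\,p_r(\xi)^2=1/K_r$. Moreover $K_r\to\infty$, since $\mathcal H_{2j}(0)^2=4^{-j}\binom{2j}j\geq\frac1{2j+1}$. For each fixed $r$, Lemma~\ref{lem-T} gives
\[
    \delta_n(r):=\E_\Pb\big[(p_r(T)-1)^2\big]+\E_\Qb\big[p_r(T)^2\big]\longrightarrow\frac1{K_r}\,.
\]
Let $r_n$ minimize $\delta_n(r)$ over the integers $0\leq r\leq D/2$. As $D\to\infty$, we have $\limsup_n\delta_n(r_n)\leq1/K_r$ for every $r$, so $\delta_n(r_n)\to0$. The polynomial $p_{r_n}(T)$ has degree at most $D$. Its mean is $1+o(1)$ under $\Pb$ and $o(1)$ under $\Qb$, and both variances are $o(1)$. It therefore strongly separates $\Pb$ and $\Qb$.
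\end{proof}

\appendix

\section{Extending the lower bound to degree $o(1/\kappa)$}\label{sec-appendix}

A sharper moment bound in place of Lemma~\ref{lem-moments} enlarges the range of degrees. We obtain it from infinitesimal rotations, a device used by Stein \cite{Ste95} and Meckes \cite{Mec08} for normal approximation on the orthogonal group.

\begin{thm}\label{thm-sharp}
For all values of the parameters, $\Adv^2-1\leq\sum_{1\leq j\leq D/4}(4D\kappa)^j$. Consequently, degree-$D$ polynomials cannot weakly separate $\Pb$ and $\Qb$ if $D\kappa=o(1)$, and cannot strongly separate them if $D\kappa\leq1/8$.
\end{thm}

\begin{proof}
Let $W=\langle Q,Q'\rangle$. We claim that $\E W^{2j}\leq(4jm/d)^j$ for $j\geq1$. This is clear for $d=1$, where $W=\pm1$, so let $d\geq2$. For $1\leq s<t\leq d$, put $A=A_{st}=e_se_t^\top-e_te_s^\top$. The matrix $e^{\theta A}$ is orthogonal, so
\[
    \E\big[\langle e^{\theta A}Q,Q'\rangle^{2j-1}\langle Ae^{\theta A}Q,Q'\rangle\big]
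\]
does not depend on $\theta$. Differentiating at $\theta=0$ gives
\[
    -\E\big[W^{2j-1}\langle A^2Q,Q'\rangle\big]=(2j-1)\,\E\big[W^{2j-2}\langle AQ,Q'\rangle^2\big]\,.
\]
We sum this over $s<t$. On the left, $\sum_{s<t}A_{st}^2=-(d-1)\mathbb I_d$. On the right, with $R=Q'Q^\top$,
\[
    \sum_{s<t}\langle A_{st}Q,Q'\rangle^2=\sum_{s<t}(R_{st}-R_{ts})^2\leq2\|R\|_{\Fop}^2=2m\,.
\]
Hence $(d-1)\,\E W^{2j}\leq2m(2j-1)\,\E W^{2j-2}$. Iterating, and using $d-1\geq d/2$ and $(2j-1)!!\leq j^j$, proves the claim.

The term $k=2j$ in Lemma~\ref{lem-overlap} is now at most $(16j\kappa)^j\leq(4D\kappa)^j$, and the odd terms vanish. So $\Adv^2-1$ is $o(1)$ when $D\kappa=o(1)$, and is at most $1$ when $D\kappa\leq1/8$. Both conclusions follow from \eqref{eq-CS}.
\end{proof}

\end{document}
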